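# Scaling Equilibrium Transfer to Many Agents: Worst-Case Recomputation Bounds for Nash and Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

***Abstract*—Equilibrium transfer speeds up multiagent reinforcement learning (MARL) by keeping the equilibrium stored at a state until some agent can gain more than $\tau$ by deviating. This paper determines how the worst-case number of recomputations grows with the number $n$ of agents. We consider sequences of games with $m$ actions per agent and payoffs in $[0,1]$, in which the payoff vector of each joint action changes by at most $V\ge1$ in total. In Q-learning with averaging rates, $V$ is logarithmic in the number of visits. We prove that: 1) correlated equilibria can be maintained with $(mV/\tau)^{O(\ln m/\tau^2)}$ solver calls, whatever the number of agents; 2) for coarse correlated equilibria, this exponent has the optimal order when $\tau$ is small and $V$ and $n$ are large; and 3) for Nash equilibria, with $m$, $V$, and $\tau<1/2$ fixed, the optimal number of calls is $\exp(nR_m(\tau)+o(n))$, where $R_m$ is the rate-distortion function of a uniform $m$-ary source. The Nash lower bound holds even if every entry is overwritten only once and the whole sequence is known in advance. It is attained by Nash Q-learning under a suitably chosen exploration order.**

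***Index Terms*—Correlated equilibrium, equilibrium transfer, lower bounds, multiagent reinforcement learning (MARL), Nash equilibrium.**

## I. Introduction

Equilibrium-based multiagent reinforcement learning (MARL) treats the Q-values of each state as a one-shot game and solves that game whenever the state is visited. Examples are minimax Q-learning [1], Nash Q-learning (NashQ) [2], and correlated Q-learning (CEQ) [3]. Solving a game can be hard [4], and these algorithms do it at every step.

Hu, Gao, and An [5] noticed that a visit alters only one entry of the table, so the previous solution is often still adequate. Their method, equilibrium transfer, calls the solver only when the stored solution has a loss above a threshold $\tau$. They measured large savings, but described a formal analysis of how the updates move the equilibria as intractable. They also reported that the savings shrink as agents are added.

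This leaves the basic question about the method open. *How many recomputations are necessary, and must their number grow with the number of agents?* With $n$ agents and $m$ actions each, the table has $m^n$ entries. If each entry changes by at most $V$ in total, a continuity argument bounds the number of calls by $1+2m^nV/\tau$. We know of no better general bound. This paper shows that the answer depends sharply on the solution concept.

Our first contribution concerns correlated equilibria. We give a deterministic solver whose number of calls is bounded *independently of $n$*, for every order of updates and without any convergence assumption. The bound is a polynomial in $V$ of degree $O(\ln m/\tau^2)$. For coarse correlated equilibria, we prove that this degree has the optimal order when $\tau\le1/32$ and there are enough agents.

Our second contribution is the exact exponential rate for Nash equilibria. Let

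$$H_m(\tau)=-\tau\ln\tau-(1-\tau)\ln(1-\tau)+\tau\ln(m-1),\qquad R_m(\tau)=\ln m-H_m(\tau).$$

Thus $R_m$ is the rate-distortion function of a uniform $m$-ary source under Hamming distortion [6]. For fixed $m$, $\tau<1/2$, and $V\ge1$, we prove that $\exp(nR_m(\tau)+o(n))$ calls are sufficient and, in the worst case, necessary. For two actions and $\tau=0.1$, this is about $2^{0.53n}$.

Our third contribution carries these results over to learning. In particular, we give a Markov game and an exploration order under which NashQ with transfer needs exponentially many calls at one state, whichever solver it uses. Under the same order, CEQ with our solver needs a bounded number of calls there.

Section II defines the cost of transfer. Sections III and IV treat correlated and Nash equilibria, and Section V gives the consequences for MARL. Section VI reviews earlier work and Section VII concludes. The main proofs are in the Appendix.

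## II. Equilibrium Transfer and Its Cost

### A. Preliminaries

There are $n$ agents, each with action set $[m]=\{1,\dots,m\}$, where $m\ge2$. The joint action set is $A=[m]^n$, and $0<\tau<1$.

*Definition 1 (One-Shot Game):* A one-shot game is a table $Q:A\to[0,1]^n$. Its *entry* at $a$ is the payoff vector $Q(a)=(Q_1(a),\dots,Q_n(a))$.

Payoffs are extended to distributions by taking expectations.

*Definition 2 (Transfer Loss):* The Nash loss of a product distribution $x$ on $A$ is

$$\varepsilon^{NE}(x,Q)=\max_i\max_{a_i'}\big[Q_i(a_i',x_{-i})-Q_i(x)\big].$$

Let $\Phi$ be a set of at least two maps from $[m]$ to $[m]$. The $\Phi$-loss of an arbitrary distribution $p$ on $A$ is

$$\varepsilon^{\Phi}(p,Q)=\max_i\max_{\phi\in\Phi}\ \mathbb E_{a\sim p}\big[Q_i(\phi(a_i),a_{-i})-Q_i(a)\big].$$

A distribution with loss at most $\tau$ is a *$\tau$-equilibrium*.

The maps that replace one action by another give the loss for correlated equilibrium (CE) used in [5], with $|\Phi|\le m^2$. The $m$ constant maps give coarse correlated equilibrium (CCE). The set of all $m^m$ maps gives the stronger, swap version of CE.

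### B. MARL With Equilibrium Transfer

Algorithm 1 is the framework of [5], on a Markov game with finite state set $S$ and discount rate $\gamma$. We leave the exploration rule and the solver open. A *solver* is any procedure that returns a $\tau$-equilibrium of the current game when called. It may keep information between calls.

**Algorithm 1: One Learning Step at State $s$**

1. If no distribution $p_s$ is stored, or its loss in $Q(s,\cdot)$ exceeds $\tau$, call the solver and store its output as $p_s$.
2. Choose a joint action $a$. Observe the reward vector $r$ and the next state $s'$.
3. If this is the $j$th trial of $(s,a)$, set
$$Q(s,a)\leftarrow(1-1/j)\,Q(s,a)+(1/j)\big(r+\gamma Q(s',p_{s'})\big).$$
The value $Q(s',p_{s'})$ is taken to be zero if $s'$ is terminal or unvisited.

The solver at a state faces a sequence of games, whose movement we measure entry by entry.

*Definition 3 (Variation):* The variation of a sequence of games $Q^0,Q^1,\dots$ is

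$$\max_{a\in A}\ \sum_{t\ge1}\|Q^t(a)-Q^{t-1}(a)\|_\infty .$$

*Lemma 1:* Suppose that the initial entries and the targets $r+\gamma Q(s',p_{s'})$ lie in $[0,1]^n$, and that no pair $(s,a)$ is tried more than $N$ times. Then the sequence at each state has variation at most $1+\ln N$.

*Proof:* The $j$th update of an entry moves it by at most $1/j$. ∎

The order of the maximum and the sum in Definition 3 matters. Overwriting each entry once has variation at most one, although the length of that path in the sup norm can be $m^n$.

*Definition 4 (Recomputation Cost):* For a solution concept $\Theta$, apply step 1 of Algorithm 1 to each game of a sequence in turn. The cost $C^\Theta(n,m,\tau,V)$ is the smallest number of calls that a solver can guarantee on all sequences of variation at most $V$.

*Definition 5 (Cover Number):* The cover number of a sequence is the smallest size of a set that contains a $\tau$-equilibrium of every game in the sequence.

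We prove our lower bounds for cover numbers. They therefore also apply to randomized methods, to methods that retain every past equilibrium, and to methods that know the future.

## III. Transfer of Correlated Equilibria

### A. The Layered Solver

The average play of no-regret learners is an approximate correlated equilibrium [7]. Our solver stores a whole run of such learners. When it is called, it keeps the longest initial part of the run that is still accurate and redoes the rest.

Let

$$K=\lceil 2\ln|\Phi|/\tau^2\rceil,\qquad \beta=\sqrt{8\ln|\Phi|/K}.$$

For a distribution $z$ on $[m]$, write $\phi z$ for its image under $\phi$. Layer $k\in\{1,\dots,K\}$ stores, for each agent $i$, distributions $z_i^k$ and $x_i^k$ and a payoff vector $u_i^k\in[0,1]^m$. To *build* layer $k$, form the distribution

$$q_i^k(\phi)\propto\exp\Big(\beta\sum_{l<k}\langle\phi z_i^l,u_i^l\rangle\Big)$$

on $\Phi$. Then choose $z_i^k$ and $x_i^k$ so that

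$$z_i^k=\sum_\phi q_i^k(\phi)\,\phi z_i^k,\qquad x_i^k=\Big(1-\frac\tau4\Big)z_i^k+\frac{\tau}{4m}\mathbf 1. \tag{1}$$

The first equation asks for a stationary distribution of a finite Markov chain, so it has a solution. Write $x^k$ for the product of the $x_i^k$.

To *refresh* layer $k$, set $u_i^k=Q_i(\cdot,x_{-i}^k)$ for every $i$, where $Q$ is the current game. The layer is *stale* if $\|u_i^k-Q_i(\cdot,x_{-i}^k)\|_\infty>\tau/8$ for some $i$.

**Algorithm 2: Layered Solver**

1. On the first call, build and refresh layers $1,\dots,K$ in order.
2. On a later call, refresh the first stale layer $k$. Then build and refresh layers $k+1,\dots,K$ in order.
3. Return $p=\frac1K\sum_kx^k$.

### B. Theoretical Analysis

*Theorem 1:* For every $n$, $m$, $\tau$, and $\Phi$, Algorithm 2 is well defined and returns $\tau$-equilibria for the $\Phi$-loss. On every sequence of variation at most $V$, it is called at most

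$$\Big(1+\frac{32mV}{\tau^2}\Big)^{\lceil2\ln|\Phi|/\tau^2\rceil}$$

times.

The number of agents is absent because every action has probability at least $\tau/(4m)$ in (1). Whichever agent finds a layer stale, the table must have moved noticeably on average under the same distribution $x^k$. All agents thus draw on one budget $V$.

For a fixed table size, the cost is at most linear in $V$. One might therefore hope for a bound that is both independent of $n$ and polynomial in $V$ and $1/\tau$. The next theorem rules this out.

*Theorem 2:* There are absolute constants $c,C>0$ with the following property. Suppose that $\tau\le1/32$, $V\ge(m/\tau)^8$, and $n\ge C(\tau^{-2}\ln m)^3\ln V$. Then some sequence of single-entry updates, of variation at most $V$, has CCE cover number at least $V^{c\ln m/\tau^2}$.

Under these conditions, Theorems 1 and 2 give

$$C^{CCE}(n,m,\tau,V)=V^{\Theta(\ln m/\tau^2)}.$$

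Every $\tau$-CE is an $m\tau$-CCE. Hence, for fixed $m$, small $\tau$, and large $V$ and $n$, the exponent is $\Theta(\tau^{-2})$ for CE as well.

## IV. Transfer of Nash Equilibria

### A. The Trembling Solver

Let $\tau<1/2$, $n\ge2/\tau$, and $\rho=\tau-1/n$. Consider the noisy version of the current game in which each agent's action is replaced, independently with probability $\rho$, by a uniformly chosen different action. The *trembling solver* finds a Nash equilibrium of this game and returns the resulting distribution of executed actions.

*Theorem 3:* Fix $m$ and $\tau<1/2$, and let $n\ge2/\tau$. The trembling solver returns a $\tau$-Nash equilibrium $x$ of the current game $Q$. Moreover, every game $Q'$ with $\varepsilon^{NE}(x,Q')>\tau$ satisfies

$$\sum_{a\in A}\|Q'(a)-Q(a)\|_\infty\ge\exp\big(nH_m(\tau)-O(\sqrt{n\ln n})\big). \tag{2}$$

Consequently, on a sequence of variation at most $V$, the solver is called at most

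$$1+V\exp\big(nR_m(\tau)+O(\sqrt{n\ln n})\big)$$

times.

By (2), each output survives exponentially many single-entry updates. With this solver, the worst-case *fraction* of updates that cause a recomputation tends to zero as agents are added. The worst-case *number* of calls still grows exponentially, and we now show that no solver has a smaller rate.

### B. A Matching Lower Bound

*Theorem 4:* Fix $m$, $\tau<1/2$, and $0<R<R_m(\tau)$. For all large $n$, there are games $G,G'$ with payoffs in $\{0,1\}$ and an ordering of $A$ with the following property. Overwriting the entries of $G$ by those of $G'$, one at a time in that order, gives a sequence with Nash cover number at least $e^{nR}$. The number of agents whose payoffs differ between $G$ and $G'$ is bounded independently of $n$.

This sequence has variation at most one. For fixed $m$ and $\tau<1/2$, and $1\le V\le e^{o(n)}$, Theorems 3 and 4 therefore give

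$$\lim_{n\to\infty}\frac1n\ln C^{NE}(n,m,\tau,V)=R_m(\tau).$$

In the construction, almost all agents jointly display the value of a counter. An agent in a $\tau$-equilibrium may play a bad action with probability $\tau$, so the display is protected by an error-correcting code of rate close to $R_m(\tau)$. A few control agents make the counter advance, retreat, or reset. Their incentives are arranged so that, in every equilibrium, the counter shows how far the overwriting has progressed.

## V. Consequences for MARL

Lemma 1 and Theorems 1 and 3 give the following bounds.

*Corollary 1:* Under the assumptions of Lemma 1, for every Markov game, exploration rule, and sample path:

1) CEQ with transfer and the layered solver makes at most
$$|S|\big(1+32m(1+\ln N)/\tau^2\big)^{\lceil4\ln m/\tau^2\rceil}$$
calls;

2) for fixed $m$ and $\tau<1/2$, NashQ with transfer and the trembling solver makes at most $|S|(1+\ln N)\,e^{nR_m(\tau)+o(n)}$ calls.

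The exponential term occurs in runs that start from zero tables.

*Corollary 2:* Fix $m$, $\tau<1/2$, $0<R<R_m(\tau)$, and $\gamma\in(0,1)$. For all large $n$, there are a deterministic Markov game with a bounded number of states, a state $s$, and a schedule of start states and joint actions with the following properties. When Algorithm 1 follows the schedule from zero tables:

1) the payoffs in $Q(s,\cdot)$ stay in $[0,1]$ and the variation at $s$ is at most two, so the layered solver is called a bounded number of times at $s$;

2) under the Nash loss, every solver is called at least $e^{nR}$ times at $s$.

Finally, both solvers yield convergence in episodic general-sum games in which no state can recur.

*Proposition 1:* Suppose that the transition graph is acyclic, that every pair $(s,a)$ is tried infinitely often, and that entries and targets lie in $[0,1]^n$. With either solver, Algorithm 1 almost surely makes finitely many calls. The tables converge to the Q-function of the final policy, and each final $p_s$ is a $\tau$-equilibrium of the limiting table at $s$.

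*Proof:* Work backward from the terminal states. Suppose that the claim holds at the successors of $s$. Their backed-up values then converge. Since $Q(s,a)$ is the average of its targets, the strong law of large numbers gives its convergence to the Q-value of the final policy.

A convergent table causes finitely many calls. For the trembling solver, each call requires a change of more than $1/(2n)$ in the sup norm. For the layered solver, layer 1 becomes stale finitely often, then layer 2, and so on. The final $p_s$ passes the test infinitely often, and the loss is continuous in the table. ∎

## VI. Related Work

The transfer rule and the transfer loss are due to Hu, Gao, and An [5]. Their analysis establishes convergence under saddle-point assumptions and does not count solver calls. Three other lines of work are close to ours.

The first studies changing games and infrequent policy updates. Duvocelle *et al.* [8] track equilibria of time-varying games under monotonicity assumptions. Qiao and Wang [9] learn two-player zero-sum Markov games in few batches. Wang *et al.* [10] use logarithmically many policy updates for general-sum games. The latter two works design their own data collection, whereas our upper bounds keep an equilibrium of every intermediate table under arbitrary exploration.

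The second studies lists that contain an approximate equilibrium of every game [11], [12]. For $\tau<1/2$, such a list needs at least $m^n$ members even for CCE, as games with dominant actions show. Theorem 1 says that a path of bounded variation needs only a bounded number.

The third is query complexity. Approximate correlated equilibria can be found with few randomized queries [13], although deterministic algorithms need exponentially many [14]. Approximate Nash equilibria need exponentially many even with randomization [15], [16]. Those bounds concern finding an equilibrium of one unknown game. Ours concern how many equilibria a fully known sequence requires.

Our proofs use several known ideas. Forcing all solutions to the end of an embedded path goes back to Hirsch, Papadimitriou, and Vavasis [17]. Babichenko [15] used it for many-player games, and Rubinstein [16] combined it with error-correcting codes. Those constructions work at a small constant accuracy. Theorem 4 requires a path that loses no coding rate and works for every $\tau<1/2$. Lemma 2 below is a version, with a decoding margin, of coding results for arbitrarily varying channels [18].

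The fixed-point step in (1) is from [19] and [20], trembles are from Selten [21], and partial rebuilding is a familiar device in dynamic data structures. The chain of tests in Theorem 2 is modeled on Nemirovski's lower bound for parallel optimization [22]. Its division into groups follows a standard regret lower bound [23].

## VII. Conclusion

This paper analyzed the worst-case cost of equilibrium transfer on sequences of bounded entrywise variation. The findings are as follows.

1) Correlated equilibria can be maintained with a number of solver calls that does not depend on the number of agents.

2) For CCE with small $\tau$ and large $V$ and $n$, the optimal number is $V^{\Theta(\ln m/\tau^2)}$.

3) For Nash equilibria with fixed $m$, $V\ge1$, and $\tau<1/2$, the optimal number is $\exp(nR_m(\tau)+o(n))$.

The results have limits. They count calls, and a call to the trembling solver still requires a Nash computation. The bound in Theorem 1 is very large for small $\tau$. Both lower bounds choose the order of updates, and we do not claim them for $\varepsilon$-greedy exploration. Theorem 2 concerns sequences of bounded variation and is not shown to describe typical learning runs. The Nash rate for $m\ge3$ and $1/2\le\tau<1-1/m$ is left open.

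## Appendix

We use the bounded differences inequality [24]. Let $F$ be a function of $N$ independent variables, each of which can change $F$ by at most $c$. Then each of the events $F\ge\mathbb EF+s$ and $F\le\mathbb EF-s$ has probability at most

$$\exp\big(-2s^2/(Nc^2)\big). \tag{3}$$

### A. Proof of Theorem 1

*1) Correctness:* The distributions in layer $k$ depend only on earlier layers. After every call, the stored layers therefore form, for each agent, a run of exponential weights on $\Phi$ with gains $\langle\phi z_i^k,u_i^k\rangle\in[0,1]$. By (1), the average gain under $q_i^k$ is $\langle z_i^k,u_i^k\rangle$.

With the step size $\beta$, exponential weights has regret at most $\sqrt{K\ln|\Phi|/2}$ on every gain sequence in $[0,1]$ [7, Th. 2.2]. Thus, for all $i$ and $\phi$,

$$\frac1K\sum_k\langle\phi z_i^k-z_i^k,u_i^k\rangle\le\frac\tau2 .$$

If layer $k$ is not stale, then

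$$\langle\phi x_i^k-x_i^k,Q_i(\cdot,x_{-i}^k)\rangle\le\langle\phi x_i^k-x_i^k,u_i^k\rangle+\frac\tau4\le\Big(1-\frac\tau4\Big)\langle\phi z_i^k-z_i^k,u_i^k\rangle+\frac\tau2 .$$

Averaging over $k$ shows that $\varepsilon^\Phi(p,Q)\le\tau$ whenever no layer is stale. Hence a stale layer exists at every call after the first. No layer is stale immediately after a call, so the output is a $\tau$-equilibrium.

*2) Counting the Calls:* Let $c_k$ be the number of calls at which layer $k$ has been the first stale layer since it was last built. The distribution $x^k$ is fixed during this period.

Consider one such call, and let $Q^{\rm old}$ be the game at the preceding refresh of layer $k$. For some $i$ and $a_i'$,

$$\big|Q_i(a_i',x_{-i}^k)-Q_i^{\rm old}(a_i',x_{-i}^k)\big|>\tau/8 .$$

Since $x_i^k(a_i')\ge\tau/(4m)$, it follows that

$$\mathbb E_{a\sim x^k}\|Q(a)-Q^{\rm old}(a)\|_\infty>\frac{\tau^2}{32m}. \tag{4}$$

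The time intervals between successive refreshes do not overlap. By Definition 3, the left sides of (4) sum to at most $V$ over the period. Therefore $c_k\le32mV/\tau^2$.

Each call after the first increases one $c_k$, preserves the earlier counters, and resets the later ones to zero. The vector $(c_1,\dots,c_K)$ thus increases strictly in lexicographic order. It has at most $(1+32mV/\tau^2)^K$ possible values. ∎

### B. Proof of Theorem 2

*1) A Tree of Tests:* Let $d=\lfloor\log_2m\rfloor$, and fix a surjection $\sigma:[m]\to\{\pm1\}^d$. Let $k$ be the largest odd integer not exceeding $(32\tau)^{-2}$, and set

$$L=dk,\qquad\theta=\frac1{8\sqrt k}\ge4\tau,\qquad J=\Big\lfloor\frac V{129L}\Big\rfloor .$$

Then $L=\Theta(\ln m/\tau^2)$. Also $\sqrt V\ge2^{20}L^2$, which gives $J\ge256L\sqrt V$.

Take the complete $J$-ary tree of depth $L$. A node $\nu$ at depth $\ell\ge1$ has type $e(\nu)=\lceil\ell/k\rceil$ and a vector $v^\nu\in\{\pm1\}^n$. Its score at a joint action $a$ is

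$$s_\nu(a)=\frac1n\sum_iv_i^\nu\,\sigma_{e(\nu)}(a_i).$$

We choose the vectors so that:

- **(P1)** $|\langle v^\nu,v^{\nu'}\rangle|\le n\theta^2/2$ for all distinct nodes;
- **(P2)** for every root-to-leaf path, some $a^*\in A$ has $s_\nu(a^*)\ge4\theta$ at all its nonroot nodes.

Independent uniform signs achieve this. By (3), a given pair violates (P1) with probability at most $2e^{-n\theta^4/8}$.

For (P2), let $\sigma_e(a_i^*)$ be the majority of the $k$ signs $v_i^\nu$ of type $e$ on the path. If $Z$ is a sum of $k$ uniform signs, then $\mathbb EZ^2=k$ and $\mathbb EZ^4\le3k^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{k/3}$. By symmetry, $\mathbb Es_\nu(a^*)=\mathbb E|Z|/k>4.5\theta$. Each required inequality thus fails with probability at most $e^{-n\theta^2/8}$. The tree has at most $2V^L$ nodes, so a union bound succeeds when $C$ is large.

Say that $a$ *passes* $\nu$ if $s_\nu(a)>\theta$. If $a$ passes $r\ge1$ nodes of one type, the Cauchy–Schwarz inequality and (P1) give

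$$r^2\theta^2<\frac1n\Big\|\sum v^\nu\Big\|_2^2\le r+\frac{r^2\theta^2}2 ,$$

where the sum runs over those nodes. Hence $a$ passes fewer than $128k$ nodes of each type, and fewer than $128L$ nodes in total.

*2) The Games:* Fix a leaf, and let $\xi$ be uniform on $[\theta,2\theta]$. Let $\nu=\nu(a,\xi)$ be the first nonroot node on the path to that leaf with $s_\nu(a)\le\xi$. The game of the leaf is

$$Q_i(a)=\mathbb E_\xi\Big[\frac{1+v_i^\nu\sigma_{e(\nu)}(a_i)}2\Big],$$

where the bracket is $1/2$ if no such node exists. List these games in depth-first order, and move from each to the next one entry at a time.

Between consecutive leaves, the entry at $a$ can change only if their last common ancestor is the root or is passed by $a$. Each internal node is the last common ancestor of $J-1$ consecutive pairs. The variation is therefore at most $(128L+1)J\le V$.

*3) The Cover Number:* Changing one agent's action moves each score by at most $2/n$. It changes $\nu(a,\xi)$ with probability at most $2L/(n\theta)$, which is at most $\tau$ when $C$ is large. Whenever $\nu=\nu(a,\xi)$ exists, (P2) gives $s_\nu(a^*)-s_\nu(a)\ge2\theta$. Such a node always exists if $a$ does not pass the leaf. Thus

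$$\frac1n\sum_i\big[Q_i(a_i^*,a_{-i})-Q_i(a)\big]\ge\theta\cdot\mathbf 1\{a\text{ does not pass the leaf}\}-\tau .$$

Under a $\tau$-CCE, the expectation of the left side is at most $\tau$. Since $\theta\ge4\tau$, a joint action drawn from that distribution passes the leaf with probability at least $1/2$.

A joint action passes fewer than $128k$ leaves. One distribution can therefore be a $\tau$-CCE for at most $256k$ leaves. The cover number is at least $J^L/(256k)\ge V^{L/2}$. ∎

### C. Proof of Theorem 3

Let $z$ be the equilibrium of the noisy game, and let $\lambda=\rho m/(m-1)<1$. The output satisfies $x_i=(1-\lambda)z_i+(\lambda/m)\mathbf 1$, and $z_i$ is supported on best responses to $x_{-i}$. Hence $\varepsilon^{NE}(x,Q)\le\lambda(m-1)/m=\rho$.

Suppose that $\varepsilon^{NE}(x,Q')>\tau=\rho+1/n$. Put $D(a)=\|Q'(a)-Q(a)\|_\infty\le1$. Some payoff $Q_i(a_i',x_{-i})$ has changed by more than $1/(2n)$. Therefore $\mathbb ED>1/(2n)$ under $(a_i',x_{-i})$. By averaging, this remains true after conditioning on some choice of intended actions of the other $n-1$ agents.

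Let $F$ be the number of those actions that the noise replaces. By (3), the event $F<\rho(n-1)-\sqrt{n\ln n}$ has probability at most $n^{-2}\le1/(4n)$. An individual outcome with $F$ replacements has probability

$$(1-\rho)^{n-1-F}\Big(\frac\rho{m-1}\Big)^F,$$

which decreases in $F$. Outside the above event, this is at most $\exp(-nH_m(\tau)+O(\sqrt{n\ln n}))$. These outcomes contribute more than $1/(4n)$ to $\mathbb ED$, which proves (2).

Over the intervals between successive calls, the left sides of (2) sum to at most $m^nV$. This gives the bound on the number of calls. ∎

### D. Proof of Theorem 4

Write $\operatorname{dist}$ for Hamming distance. For a code $\mathcal C\subseteq[m]^b$, the *margin* of $c\in\mathcal C$ at $y\in[m]^b$ is

$$g_c(y)=\operatorname{dist}(y,\mathcal C\setminus\{c\})-\operatorname{dist}(y,c).$$

At most one codeword has a positive margin at $y$. Changing one symbol of $y$ changes a margin by at most two.

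*Lemma 2:* Let $0<\rho<1/2$ and $0<R'<R_m(\rho)$. There is $\kappa>0$ such that, for all large $b$, some code $\mathcal C\subseteq[m]^b$ with $|\mathcal C|\ge e^{bR'}$ has the following property. If $c\in\mathcal C$ and $x$ is a product distribution with $x_i(c_i)\ge1-\rho$ for all $i$, then

$$\Pr_{y\sim x}[g_c(y)\ge6\kappa b]\ge1/2 .$$

*Proof:* Choose $\rho'\in(\rho,1/2)$ with $R'<R_m(\rho')$, and put

$$\kappa=\tfrac1{12}\min\{\rho'-\rho,\ (1-2\rho)\rho'\}.$$

A Hamming ball of radius $\rho'b$ contains at most a fraction $e^{-bR_m(\rho')}$ of all words. Draw $2\lceil e^{bR'}\rceil$ independent uniform words, and condition on one of them, $c$. With probability tending to one, all the others are at distance greater than $\rho'b$ from $c$.

Fix a product distribution $x$ with $x_i(c_i)\ge1-\rho$ for all $i$. For another drawn word $c'$ with $\operatorname{dist}(c,c')>\rho'b$, let

$$Y_{c'}(x)=\Pr_{y\sim x}\big[\operatorname{dist}(y,c')\le\rho'b\ \text{ and }\ \operatorname{dist}(y,c')-\operatorname{dist}(y,c)<6\kappa b\big].$$

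For closer words, let $Y_{c'}(x)=0$. These variables are independent. By the bound on balls, their total expectation is $e^{-\Omega(b)}$.

Each coordinate in which $c$ and $c'$ differ contributes at least $1-2\rho$ to the mean of $\operatorname{dist}(y,c')-\operatorname{dist}(y,c)$. For a distant word, that mean is at least $12\kappa b$. By (3), $Y_{c'}(x)\le e^{-18\kappa^2b}$ always.

Using $e^s\le1+2s$ on $[0,1]$, we obtain $\mathbb E\exp(b^2\sum_{c'}Y_{c'}(x))\le2$ for large $b$. Hence

$$\Pr\Big[\sum_{c'}Y_{c'}(x)\ge1/4\Big]\le2e^{-b^2/4}.$$

The sum is affine in each $x_i$, and each $x_i$ ranges over a simplex with $m$ vertices. A union bound over $m^b$ choices of vertices shows that, with probability tending to one, the sum is below $1/4$ for *all* admissible $x$.

Call $c$ good if this holds and all other drawn words are distant from it. For large $b$, some draw has at least $e^{bR'}$ good words. Let $\mathcal C$ consist of them.

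Now let $c\in\mathcal C$ and $y\sim x$. If $g_c(y)<6\kappa b$, then either $\operatorname{dist}(y,c)>(\rho+6\kappa)b$, or one of the events defining the $Y_{c'}(x)$ occurs. By (3), the total probability is at most $o(1)+1/4$. ∎

The next lemma says that a product distribution can favor only one codeword.

*Lemma 3:* Let $\zeta=e^{-\kappa^2b/8}$. For every product distribution on $[m]^b$, there is $c^*\in\mathcal C$ such that, with probability at least $1-5\zeta$,

$$|g_{c^*}-\mathbb Eg_{c^*}|<\kappa b/2\qquad\text{and}\qquad g_c<\kappa b\ \text{ for all }c\ne c^* .$$

*Proof:* The events $E_c=\{g_c\ge\kappa b\}$ are disjoint. They cannot be divided into two groups that both have probability above $\zeta$. To see this, let $U$ index one group. The function $\operatorname{dist}(y,\mathcal C\setminus U)-\operatorname{dist}(y,U)$ is at least $\kappa b$ on that group and at most $-\kappa b$ on the other, which contradicts (3).

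Let $c^*$ maximize $\Pr[E_c]$. If $\Pr[E_{c^*}]>\zeta$, the other events have total probability at most $\zeta$. Otherwise, all the events have total probability at most $3\zeta$, since a larger total could be divided greedily into two groups above $\zeta$. Finally, (3) bounds the probability of a deviation of $g_{c^*}$ by $2\zeta$. ∎

*1) Parameters:* Choose $\rho\in(\tau,1/2)$, $R'<R_m(\rho)$, and an integer $B\ge5$ such that $R'(B-4)/B>R$. Put $\eta=(1/2-\rho)/8$. Choose an integer $w_0\ge2/\eta$ with $2e^{-w_0\eta^2/2}\le(\rho-\tau)/4$.

Form $B$ blocks of *data agents*, numbered $0,\dots,B-1$, each of size $b=\lfloor(n-w_0)/B\rfloor$. The remaining $w$ agents are *control agents*, so $w_0\le w<w_0+B$. Let $\mathcal C$ be the code from Lemma 2, and number its words $0,\dots,q-1$.

*2) The Counter:* By Bertrand's postulate, there are distinct primes $\pi_0,\dots,\pi_{B-1}$ in $(q/2^{B+1},q/2]$. Set

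$$M=\big\lfloor(q/2^{B+1})^{B-4}\big\rfloor .$$

For large $n$, we have $M\ge2e^{nR}$.

An integer index $\ell=rB+j$, with $0\le j<B$, *belongs to block $j$*. Its *label* $c^\ell$ is the codeword numbered $r\bmod2\pi_j$. Two indices of block $j$ have equal labels exactly when their difference is divisible by $2B\pi_j$. For $k\in\{0,\dots,M\}$, *window $k$* is the set of $B-2$ indices $\{k,\dots,k+B-3\}$.

*Lemma 4:* Fix one codeword for each block, and let $\mathcal K$ be the set of windows all of whose labels agree with these codewords. Any two members of $\mathcal K$ differ by at most two.

*Proof:* Let $k,k'\in\mathcal K$. At least $B-4$ blocks contain both an index $\ell$ of window $k$ and an index $\ell'$ of window $k'$. In each such block $j$, the difference $\ell'-\ell$ is divisible by $2B\pi_j$.

These differences are multiples of $2B$ within $B-3$ of $k'-k$, so they all equal one number $\delta$. Then $\delta/(2B)$ is divisible by a product of at least $B-4$ of the primes. This product exceeds $M$, while $|\delta|<M+B$. Hence $\delta=0$. The windows share at least $B-4$ indices, so $|k-k'|\le2$. ∎

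*3) The Games:* At a joint action $a$, consider the margin of $c^\ell$ at the word played by the block of $\ell$. Call $\ell$ *visible* if this margin is at least $2\kappa b$, and *clear* if it is at least $4\kappa b$. A window is visible, or clear, if all its indices are.

Let $W(a)$ be the set of visible windows, and let $h(a)$ be the fraction of control agents playing action 1. Define

$$f(a)=\begin{cases}-1,&\text{if }W(a)=\emptyset\text{ or }h(a)\ge\frac12+4\eta,\\ \max W(a)-1,&\text{if }W(a)\ne\emptyset\text{ and }h(a)<\frac12-4\eta,\\ \min W(a)-1,&\text{otherwise.}\end{cases}$$

The three cases reset, advance, and retreat the counter, respectively.

Every agent has a *target action* at $a$. It receives payoff one if it plays its target and zero otherwise. The targets are as follows.

- In both games, the targets in data block $j$ spell $c^\ell$, where $\ell$ is the index of block $j$ in $\{f(a),\dots,f(a)+B-1\}$.
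- In $G$, the control target is 2 if window 0 is clear, and 1 otherwise.
- In $G'$, the control target is 2 if window 0 is clear, or if some window is clear and $h(a)<1/2$. It is 1 otherwise.

Only the control agents' payoffs differ between the two games.

Order the joint actions with $W(a)\ne\emptyset$ by increasing $\max W(a)$, and put the others last. For $0\le t<M$, let $G_t$ be the game in which exactly the entries with $W(a)\ne\emptyset$ and $\max W(a)\le t$ have been overwritten. We show that a product distribution $x$ is a $\tau$-Nash equilibrium of at most two of these games.

*4) A Typical Set:* Apply Lemma 3 to each block under $x$, obtaining codewords $c_0^*,\dots,c_{B-1}^*$. Let $\mathcal K$ be the corresponding set in Lemma 4. It depends on $x$ and not on $t$.

Let $\mathcal T$ be the event that the conclusion of Lemma 3 holds in all blocks and that $|h-\mathbb Eh|<\eta/2$. By (3), for large $n$,

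$$\Pr_x[\mathcal T]\ge1-5B\zeta-\frac{\rho-\tau}4\ge1-\frac{\rho-\tau}2>\frac12 .$$

Let $\mathcal T^+$ consist of the joint actions within Hamming distance one of $\mathcal T$. Below, *somewhere* and *everywhere* refer to $\mathcal T^+$.

Take $n$ large enough that $\kappa b\ge4$. On $\mathcal T^+$, every codeword other than $c_j^*$ has margin below $2\kappa b$ in block $j$. The margin of $c_j^*$ varies by at most $2\kappa b$. We therefore have the following facts.

- **(F1)** $W(a)\subseteq\mathcal K$ everywhere, and a window that is clear somewhere is visible everywhere.
- **(F2)** $|h(a)-\mathbb Eh|\le\eta$ everywhere.

Now suppose that $x$ is a $\tau$-Nash equilibrium of $G_t$. Suppose that agent $i$ has the same target $a_i'$ everywhere. Deviating to $a_i'$ earns at least $\Pr[\mathcal T]$, while its payoff under $x$ is at most $x_i(a_i')+1-\Pr[\mathcal T]$. Hence $x_i(a_i')\ge1-\rho$. This gives two more facts.

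- **(F3)** If the control target is 1 everywhere, then $h\ge\frac12+7\eta$ everywhere. If it is 2 everywhere, then $h\le\frac12-7\eta$ everywhere.
- **(F4)** Let $f_1$ and $f_2$ be the minimum and maximum of $f$ on $\mathcal T^+$. Every window $k\in\{0,\dots,M\}$ with $f_2\le k\le f_1+2$ is clear everywhere.

Fact (F3) follows from (F2) and $\rho=1/2-8\eta$. For (F4), each index $\ell$ of such a window lies in $[f_2,f_1+B-1]$. Its block $j$ therefore has target word $c^\ell$ everywhere. By Lemma 2, the margin of $c^\ell$ is at least $6\kappa b$ with probability at least $1/2$, and hence at some point of $\mathcal T$. Thus $c^\ell=c_j^*$, and its margin is at least $4\kappa b$ everywhere.

*5) Locating the Equilibrium:* The control target cannot be 1 everywhere. Otherwise, (F3) would give $f=-1$ everywhere. Window 0 would then be clear by (F4), making the control target 2.

So the control target is 2 at some $a^\circ\in\mathcal T^+$. There are two possible reasons.

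- Window 0 is clear at $a^\circ$. Then $\min W=0$ everywhere, by (F1).
- The entry at $a^\circ$ has been overwritten, some window is clear there, and $h(a^\circ)<1/2$. That window is at most $t$ and is visible everywhere. By (F2), $h<\frac12+4\eta$ everywhere.

In both cases, $W$ is nonempty everywhere and $\min\mathcal K\le t$. Also, the reset case of $f$ either agrees with the retreat case or never occurs. Thus, everywhere,

$$f=\begin{cases}\max W-1,&\text{if }h<\frac12-4\eta,\\ \min W-1,&\text{otherwise.}\end{cases} \tag{5}$$

In particular, $f+1\in\mathcal K$, so Lemma 4 gives $f_2\le f_1+2$.

We claim that $\max\mathcal K>t$. Suppose not. Then every entry in $\mathcal T^+$ has been overwritten. Moreover, $1\le f_1+2\le t+1\le M$, so window $f_1+2$ is clear everywhere by (F4).

*Case 1: $h<\frac12-4\eta$ somewhere.* By (F2), $h<1/2$ everywhere, so the control target is 2 everywhere. By (F3) and (5), $f=\max W-1$ everywhere. Since window $f_1+2$ is visible, $f\ge f_1+1$ everywhere. This contradicts the definition of $f_1$.

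*Case 2: $h\ge\frac12-4\eta$ everywhere.* By (5), $f=\min W-1$ everywhere. If $f_2\ge0$, then window $f_2$ is clear everywhere by (F4). This gives $f\le f_2-1$ everywhere, which is impossible. Hence $f_1=f_2=-1$, and window 0 is clear everywhere. The control target is then 2 everywhere, and (F3) contradicts the assumption of this case.

We conclude that

$$\min\mathcal K\le t<\max\mathcal K\le\min\mathcal K+2 .$$

For a given $x$, at most two values of $t$ satisfy these inequalities. The cover number is at least $M/2\ge e^{nR}$. ∎

### E. Proof of Corollary 2

Choose $\tau'\in(\tau,1/2)$ and $R''$ with $R<R''<R_m(\tau')$. Choose positive integers $k$ and $J$ such that

$$\tau^k+\frac1{J+1}\le\frac{\tau'-\tau}2 .$$

Take $G,G'$ from Theorem 4 with $n-k$ agents, threshold $\tau'$, and rate $R''$. Add $k$ extra agents, whose actions do not affect these games and whose payoffs in them are zero.

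The nonterminal states are $s$ and one state $s_z$ for each $z\in\{-1,0,1\}^w$. At $s$, joint action $a$ pays $G(a)$ and leads to $s_z$, where $z$ lists the control agents' coordinates of $G'(a)-G(a)$.

At $s_z$, the episode ends after one action. Each extra agent receives one if it plays action 2, and zero otherwise. Control agent $i$ receives $z_i/\gamma$, except that it receives zero at the joint action $(1,\dots,1)$. Data agents receive zero. The tables at these auxiliary states need not lie in $[0,1]$, and the loss there is defined by the same formulas.

The schedule has three phases.

1) Try each joint action once at $s$, always followed by $(1,\dots,1)$. Afterward, $Q(s,\cdot)=G$ and the other tables are zero.

2) Start episodes at each $s_z$, try every joint action, and visit the state once more. From then on, its table and its stored distribution do not change.

3) Go through the entries at $s$ in the order of Theorem 4. Try each one $J$ more times for every choice of the extra agents' actions.

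Let $\omega_z$ be the probability of $(1,\dots,1)$ under the final distribution at $s_z$. In phase 3, the target of an entry is fixed. For the original agents, it equals

$$G(a)+(1-\omega_z)\big(G'(a)-G(a)\big),$$

and for the extra agents it lies in $[0,\gamma]$. Each entry at $s$ therefore stays in $[0,1]^n$, and it moves by at most one in each of phases 1 and 3. With Theorem 1, this proves the first claim.

Under the Nash loss, each extra agent plays action 1 at $s_z$ with probability at most $\tau$, so $\omega_z\le\tau^k$. For each $t<M$, step 1 of Algorithm 1 is applied during phase 3 to a table whose original agents' payoffs are within $\tau^k+1/(J+1)$ of $G_t$. The distribution then stored, restricted to the original agents, is a $\tau'$-Nash equilibrium of $G_t$. By the proof of Theorem 4, this requires at least $e^{(n-k)R''}\ge e^{nR}$ calls for large $n$. ∎
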